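# Interpoint distance distributions do not determine the topology of smooth planar shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hand-drawn "B" has two holes and a hand-drawn "D" has one. Can this difference always be read from the interpoint distance distribution, that is, from the law of the distance between two independent uniform points of the figure? We show that it cannot, and that the same is true of every topological difference. Any two compact planar domains with $C^\infty$ boundary, connected or not, can be deformed by diffeomorphisms of the plane into domains with exactly the same interpoint distance distribution. In particular, this distribution determines the first two coefficients of the polynomial giving the area of the inner parallel sets, as was known, but not the third. The proof combines a black-and-white symmetry with the exact solution of a nonlinear equation of Abel type. Both domains are deformed, and the resulting boundaries may be very long and winding.

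Keywords: Euler characteristic, Homometric sets, Identifiability, Interpoint distance, Polynomial area, Shape analysis.

## 1. Introduction

A convenient way of comparing plane figures is to replace each figure $C$ by the law of $Y_C=\|X_1-X_2\|$, where $X_1,X_2$ are independent and uniform on $C$. Berrendero, Cuevas and Pateiro-López (2016) study this method, and introduce it with the task of separating the letters "B" and "D" drawn with a thick marker. The most obvious difference between these letters is their number of holes. We ask whether interpoint distances can always detect it.

The question also arises from the identifiability theorem of those authors. Let $I_r(C)=\{x:B(x,r)\subset C\}$, where $B(x,r)$ is the closed ball. If $C$ has smooth boundary, then for small $r$
$$\mu(I_r(C))=\mu(C)-L(C)\,r+\pi\chi(C)\,r^2. \tag{1}$$
Here $\mu$ is the area, $L$ the perimeter and $\chi$ the Euler characteristic. Assuming an expansion of this form with last term $\pi r^2$, they recover $\mu(C)$ from the law of $Y_C$. The perimeter can be recovered too; see O'Hara (2019). It is natural to ask about the remaining coefficient.

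*Related literature*

The use of interpoint distances in shape retrieval was popularized by Osada et al. (2002). Their distribution identifies generic convex polygons (Waksman, 1985), generic simple polygons within the generic class (O'Hara, 2026), and balls among regular bodies (O'Hara, 2019). The last paper remarks that the invariants obtained from short distances do not immediately show the number of components. That observation leaves open what the whole distribution shows. Three-point correlations do give the Euler characteristic of a regular planar set, as proved by Lachièze-Rey (2018).

Non-congruent sets with the same distribution were found by Mallows and Clark (1970) and Caelli (1980). Mémoli and Needham (2022) give analogous curves and surfaces. These constructions rearrange congruent pieces. We know of no earlier example of smooth planar domains with the same distribution and different Euler characteristics.

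Our starting point, an exchange of black and white combined with a rotation, belongs to the same circle of ideas. It goes back to Babinet's principle and to the complementary cyclic sets of Patterson (1944). In our setting it does not produce an example by itself, and most of the work consists in removing the error that it leaves.

*The purpose and contents of this paper*

Theorem 1, stated in Section 2, says that any two topological types of smooth planar domains have representatives with the same interpoint distance distribution. In the same section we reduce the theorem to an equation $Rw=0$, where $w$ is the difference of two indicator functions and $R$ is a linear operator. Section 3 describes this operator. In Section 4 we solve the equation, first approximately and then exactly. Section 5 returns to formula (1), and Section 6 discusses the scope of the result.

## 2. Smooth shapes and complementary pairs

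By a *smooth set* we mean a non-empty compact two-dimensional submanifold of $\mathbb R^2$ with $C^\infty$ boundary. It need not be connected. We call its points black and the other points white. Two smooth sets are *isotopic* if an orientation-preserving diffeomorphism of the plane takes one to the other.

**Theorem 1.** *Let $C_0,D_0\subset\mathbb R^2$ be smooth sets. There are smooth sets $C$ and $D$, isotopic to $C_0$ and $D_0$ respectively, such that $Y_C$ and $Y_D$ have the same distribution.*

The sets $C$ and $D$ then have the same diameter, which can be normalized to 1.

Let $U$ be the open unit disc. For $n\in\{2,4\}$, let $\rho$ be the rotation through $2\pi/n$ about the origin, and let $G$ be the group it generates.

**Definition 1.** Two smooth sets $C,D$ form a *complementary pair* if they coincide outside a compact subset of $U$ and
$$1_C+1_{\rho D}=1_D+1_{\rho C}=1\quad\text{a.e. in }U. \tag{2}$$

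*Some motivation*

For a complementary pair, put
$$w=1_C-1_D,\qquad F=\frac1n\sum_{g\in G}(1_{gC}+1_{gD}).$$
By (2), $w$ is $G$-invariant and $F=1$ in $U$. So we can redraw the pair inside $U$, subject to (2), without changing $F$. This makes the comparison of the two distributions a linear problem.

For $x\in U$, and for a finite signed measure $u$ with compact support in $U$, define
$$K(x,r)=\int_0^{2\pi}F(x+re^{i\theta})\,d\theta,\qquad Ru=-\frac{d}{dr}\int K(x,r)\,u(dx).$$
We regard $Ru$ as a compactly supported distribution on $(0,\infty)$, and we identify functions with the measures that have them as densities. Note that $R(gu)=Ru$ for $g\in G$.

**Lemma 1.** *If a complementary pair satisfies $Rw=0$, then $Y_C$ and $Y_D$ have the same distribution.*

*Proof.* Let $f$ be a bounded Borel function. By symmetry of the distance and $G$-invariance of $w$,
$$
\begin{aligned}
\Big(\iint_{C\times C}-\iint_{D\times D}\Big) f(\|x-\xi\|)\,dx\,d\xi
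&=\iint f(\|x-\xi\|)\,w(x)\,(1_C+1_D)(\xi)\,dx\,d\xi\\
&=\iint f(\|x-\xi\|)\,w(x)\,F(\xi)\,dx\,d\xi\\
&=\int_0^\infty f(r)\,r\int K(x,r)w(x)\,dx\,dr .
\end{aligned}
$$
The inner integral has derivative zero and vanishes for large $r$, so it is zero. Taking $f=1$ gives $\mu(C)=\mu(D)$, and the assertion follows. □

*Every two topological types form a complementary pair*

**Proposition 1.** *Given smooth sets $C_0,D_0$, there are $n\in\{2,4\}$ and a complementary pair $C,D$ isotopic to them. Moreover, either $C=D$ near the origin, or the origin lies on neither boundary.*

*Proof.* Let $\zeta$ be a smooth non-increasing function of $\|x\|$ which is a positive constant near the origin and vanishes for $\|x\|\ge1/2$. In $\overline U$ consider
$$E_+=\{x_1x_2\ge-\zeta\},\qquad E_-=\{x_1x_2\ge\zeta\}.$$
The two black quadrants are joined in $E_+$ and separated in $E_-$. A quarter turn takes each set to the complement of the other, up to a null set. We call a closed topological disc a *positive switch* for $(C,D)$ if the pair is diffeomorphic there to $(E_+,E_-)$, and a *negative switch* if it is diffeomorphic to $(E_-,E_+)$.

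*Step 1: the two sets differ by switches.* In each component of $\mathbb R^2\setminus\partial C_0$, link the boundary curves in a chain by arcs, all of them disjoint. The curves and arcs form a tree. Surgery along an arc is a switch which fuses two curves. So surgery along all of them turns $C_0$ into a topological disc $C_0'$. Construct $D_0'$ in the same way.

Place $C_0$ and $D_0$ far apart and join them by a black band that avoids the switches. Let $C$ be the union of $C_0$, the band and $D_0'$. Let $D$ be the union of $C_0'$, the band and $D_0$. These sets are isotopic to $C_0$ and $D_0$, and they coincide outside finitely many disjoint switches, say $n_+$ positive and $n_-$ negative ones.

*Step 2: adjusting the numbers.* We can increase both $n_+$ and $n_-$ by one. To do so, add a small black disc and attach it by one band in $C$ and by a different band in $D$. Neither isotopy type changes.

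If $n_+-n_-$ is even, make both numbers even and take $n=2$. If it is odd, we may assume that it is $1$ modulo $4$, by exchanging the names of the sets. Then arrange $n_+\equiv1$ and $n_-\equiv0$ modulo $4$, and take $n=4$.

*Step 3: symmetric position.* Choose a disc, called the hub, as follows. For $n=2$ it is a small disc bisected by a common boundary arc. For $n=4$ it is one of the positive switches. In both cases the pair in the hub has a model satisfying (2).

Divide the remaining switches into groups of $n$ of equal sign. For each group choose a different $G$-orbit of the model on the boundary of the hub, off $\partial C$. The colours of its $n$ points alternate. Join these points to the $n$ switches of the group by arcs transversal to $\partial C$. All these arcs can be taken disjoint and outside the discs, since a forest of discs and arcs does not separate the plane. Winding an arc around its own switch adds crossings with $\partial C$ one at a time. So we may assume that the arcs of each group have equally many crossings.

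The hub, the switches and thin strips along the arcs form a disc $P$, whose corners we smooth. Consecutive branches of a group start in opposite colours and cross equally many boundary arcs. Hence they enter their switches through sectors of opposite colours. By the quarter-turn property, each branch is a copy of the preceding one, with black and white exchanged and with $C$ and $D$ exchanged. There is therefore an orientation-preserving diffeomorphism $P\to\overline U$ under which (2) holds and the centre of the hub goes to the origin. Extend it to the plane. □

## 3. The operator $R$

*A standard position*

The operator $R$ depends only on the part of the pair outside $U$. We now fix that part. Put
$$p_1=(1,1)/\sqrt2,\qquad p_2=(2,0),\qquad Q=\{|x_1|+|x_2|\le2\}.$$
We may assume that $C=D$ outside $B(0,1/2)$, and that this common part is obtained by rounding the corners of a polygonal set $\Omega$ with the following properties.

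(i) In $\{1/2\le\|x\|<1\}$ the boundary consists of radial segments. All vertices except $p_1$ lie outside $\overline U$.

(ii) We have $\Omega\subset Q$. The points $p_1,p_2$ are vertices, and their angles are bisected by the lines joining them to the origin. No other point of $Gp_1\cup Gp_2$ lies on $\partial\Omega$.

(iii) No edge is perpendicular to the position vector of one of its vertices.

To achieve this, first straighten the boundary in the annulus by a deformation commuting with $G$, keeping it away from $Gp_1$. Compress the exterior part into the interior of $Q$. Draw out two thin fingers, outside $U$, from the boundary to $p_1$ and to $p_2$. Finally, replace the exterior curves by polygons in general position.

We round each corner within distance $\epsilon_0$ of its vertex by a smooth convex arc. This arc is circular except for two closed *end pieces*, along which the tangent turns by less than $\epsilon_0$. The number $\epsilon_0$ will be fixed in Lemma 3.

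A point of $U$ is *regular* if it lies on no normal line of an end piece or of its rotated copies. The regular points form a $G$-invariant open set. For a function $\phi$, we write $\phi_*u$ for the image of the measure $u$ under $\phi$, and call it a *marginal* of $u$.

**Lemma 2.** *Every regular point has a neighbourhood $N$, consisting of regular points, such that for $u$ supported in $N$*
$$Ru=\sum_jA_j(\phi_{j*}u)+R_0u,\qquad A_jm(r)=\int\beta_j(t,r)\,\big(\sigma_j(r-t)\big)_+^{-1/2}m(t)\,dt. \tag{3}$$
*The sum is finite. It has one term for each normal from the given point to the curves $g\,\partial C$ with foot outside $U$, and $\phi_j(x)$ is the length of the corresponding normal from $x$. The sign $\sigma_j$ is $+1$ at a local minimum of the distance and $-1$ at a local maximum. The functions $\beta_j$ are smooth and compactly supported, with $\beta_j(t,t)\ne0$ on $\phi_j(N)$. The operator $R_0$ has a smooth kernel, compactly supported in $r$.*

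*Proof.* By Stokes' theorem, $K(x,r)$ is the integral of $d\arg(\xi-x)$ over the part of the oriented chain $\frac1n\sum_g g(\partial C+\partial D)$ lying in $\|\xi-x\|>r$. Thus $-\partial_rK(x,\cdot)$ is the image of this signed measure under $\xi\mapsto\|\xi-x\|$.

The arcs of the chain cancel in $U$. We can therefore insert a smooth cutoff, equal to one near the complement of $U$, which removes $B(0,1/2)$, a neighbourhood of the given point, and the feet inside $U$. The remaining feet are finitely many non-degenerate critical points of the distance, each on a straight or circular piece. Localize near the $j$-th foot with a cutoff depending on $\|\xi-x\|-\phi_j(x)$. What is left over has no critical points, and gives a smooth kernel.

Put $t=\phi_j(x)$, and let $\theta$ be the angle at $x$ between the foot and a nearby point of the curve at distance $r$. For a straight piece, $\cos\theta=t/r$. For a circle of radius $\lambda$ whose centre is at distance $s=t\pm\lambda$ from $x$,
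$$1-\cos\theta=\frac{\lambda^2-(r-s)^2}{2rs}.$$
In both cases $\theta^2$ is a smooth function of $(t,r)$ with a simple zero along $r=t$. Differentiating $\theta$ in $r$ gives the kernel in (3). □

Each $A_j$ is a pseudodifferential operator of order $-1/2$, elliptic on $\phi_j(N)$. We shall use only the basic facts on composition, Sobolev continuity and elliptic regularity; see Hörmander (1985, Section 18.1).

The level curves of $\phi_j$, which we call its *leaves*, are parallel lines or concentric circles. Two different families of this kind are tangent at no more than two points of any leaf.

Let $d_-(x)$ and $d_+(x)$ be the least and greatest distances from $x$ to the support of $\nabla F$. This support is contained in $Q\setminus U$. Since $K(x,\cdot)$ is locally constant outside $[d_-(x),d_+(x)]$,
$$\operatorname{supp}Ru\subset\big[\min_{\operatorname{supp}u}d_-,\ \max_{\operatorname{supp}u}d_+\big]. \tag{4}$$
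Put $a=1/20$ and $b=29/10$, and let $V$ be the set of regular points at which $d_->a$ and $d_+<b$. By (4), changes made in $V$ affect $Ru$ only in $[a,b]$. The next lemma will allow us to act on the whole of that interval.

**Lemma 3.** *If $\epsilon_0$ is small enough, then $0\in V$. Moreover, for each $r\in[a,b]$ there are a regular point $x_r\ne0$ and a term of (3) at $x_r$, which we number $j=1$, such that:*

*(a) $\phi_1(x_r)=r$, with $\sigma_1=+1$ if $r=a$ and $\sigma_1=-1$ if $r=b$;*

*(b) the leaves of every other term are transversal at $x_r$ to those of $\phi_1$;*

*(c) every $x$ close to $x_r$ with $a<\phi_1(x)<b$ belongs to $V$.*

*Proof.* The non-regular points lie within $O(\epsilon_0)$ of a fixed finite set of lines, namely the perpendiculars to the edges at the vertices. By (iii), these lines miss the origin. Also $d_-(0)\ge1$ and $d_+(0)\le2$. Hence $0\in V$.

For $a\le r\le3/2$ we work near the point $(1-r)p_1$, and let $\phi_1$ be the least distance to the circular piece at $p_1$. At that point,
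$$d_-\ge1-|1-r|\ge a,\qquad d_+\le(5+2\sqrt2)^{1/2}<b,$$
and $1-|1-r|=a$ only for $r=a$.

For $3/2<r\le b$ we work near $(2-r,0)$, and let $\phi_1$ be the greatest distance to the circular piece at $p_2$. At that point,
$$d_-\ge1/10>a,\qquad d_+\le2+|2-r|\le b,$$
and $2+|2-r|=b$ only for $r=b$.

The unique point outside $U$ nearest to $(1-a)p_1$ is $p_1$. The unique point of $Q$ farthest from $(2-b,0)$ is $p_2$. By (ii), the support of $\nabla F$ near $p_i$ is just the rounded corner. So, for small $\epsilon_0$, we have $d_-=\phi_1$ in a fixed neighbourhood of $(1-a)p_1$, and $d_+=\phi_1$ in a fixed neighbourhood of $(2-b,0)$. Elsewhere on the two segments the bounds above hold with a margin. Consequently, in fixed neighbourhoods of the segments, $a<\phi_1<b$ implies $d_->a$ and $d_+<b$.

In these neighbourhoods the leaf $\{\phi_1=r\}$ contains a circular arc whose length and curvature are bounded below, uniformly in $r$ and $\epsilon_0$. Its non-regular part has length $O(\sqrt{\epsilon_0})$. Thus it contains an open arc of regular points. By (ii), no other circular piece has the same centre, so all other terms have different leaves. It remains to avoid the origin and finitely many points of tangency. □

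From now on $\epsilon_0$, $F$ and $R$ are fixed.

*Moving the boundary*

A *cell* is a closed rectangle in smooth local coordinates, contained in $U\setminus\{0\}$. Take two smooth graphs that cross a cell from side to side, avoid its top and bottom, and coincide near their ends. If $E$ and $E'$ are the parts of the cell below them, we call $1_{E'}-1_E$ a *push*. A *system of pushes* is a finite family of pushes whose cells, together with all their rotated copies under $G$, are pairwise disjoint.

We do not require the graphs to be part of $\partial C$. The boundary can be brought to them afterwards.

**Lemma 4.** *Let $C,D$ be a complementary pair with $C=D$ outside $B(0,\epsilon)\subset U$. Let $u$ be the sum of a system of pushes whose cells miss $B(0,\epsilon)$. Then there is a complementary pair, isotopic to $C$ and $D$, with the same function $F$ and with difference of indicators $w+\sum_{g\in G}gu$.*

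*Proof.* The group $G$ acts freely on the annulus $\epsilon<\|x\|<1$, and the quotient is a connected surface. In the annulus, $\partial C=\partial D$ is non-empty and $G$-invariant. Take one small disc bisected by this curve for each push.

In a connected oriented surface, two equally numerous finite families of disjoint orientation-preserving embeddings of a closed disc differ by a compactly supported isotopy (Hirsch, 1976, Chapter 8). Apply this in the quotient and lift the isotopy. We may then assume that, in the cell $Z$ of each push $1_{E'}-1_E$, both sets coincide with $E$ or both with its complement. This changes neither $w$ nor $F$. In the second case, replace the push by its image under $\rho$, which leaves $\sum_g gu$ unchanged.

Now both sets equal $\rho^iE$ in $\rho^iZ$ for even $i$, and the complement of $\rho^iE$ for odd $i$. Replace $E$ by $E'$ in $C$ for even $i$, and in $D$ for odd $i$. This preserves (2) and both isotopy types, and adds $\rho^i(1_{E'}-1_E)$ to $w$ for every $i$. □

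A *box* is a cell inside a neighbourhood $N$ of Lemma 2, with coordinates $(t,y)$ in which the area element is $dt\,dy$ and $\partial_t\phi_j\ne0$ for all $j$. Let $v$ be a smooth function supported in a fixed compact subset of the interior of the $t$-interval. The push by $v$ along the line $y=0$, and its linearization, are
$$u_v=1_{\{y<v(t)\}}-1_{\{y<0\}},\qquad \ell_v=v(t)\,dt\,\delta_0(dy).$$
We use the same notation along other horizontal lines. For functions of $r$ we use the norms
$$|z|_k^2=\sum_{i=0}^k\|z^{(i)}\|_{H^{1/2}}^2 .$$
Below, $c$ denotes constants independent of $k$, and $c_k$ denotes constants that may depend on $k$. The symbol $P_k$ stands for a non-decreasing function.

**Lemma 5.** *Fix a box and a term $\phi_j$. Suppose that $\|v\|_{C^1}$ is below a suitable threshold, independent of $k$. Then $m=\phi_{j*}u_v$ and $\dot m=\phi_{j*}\ell_v$ are smooth and depend continuously on $v$ in the $C^\infty$ topology. For $k\ge4$ the following hold.*

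*(a) If $\|v\|_{H^k}\le1$, then $\|m-\dot m\|_{H^{k-1}}\le c_k\|v\|_{H^k}^2$. Consequently, $|Ru_v-R\ell_v|_{k-1}\le c_k\|v\|_{H^k}^2$.*

*(b) If $|\partial_t\phi_j|\ge3$ in the box, then*
$$\|m\|_{H^{k-1}}\le P_k(\|v\|_{H^{k-1}})\|v\|_{H^{k-1}},$$
$$\|m^{(k)}\|_{L^2}\le c\,2^{-k}\|v^{(k)}\|_{L^2}+P_k(\|v\|_{H^{k-1}})\|v\|_{H^{k-1}}.$$
*The same bounds hold for $\dot m$, with $P_k$ constant.*

*Proof.* Define $T$ by $\phi_j(T(s,y),y)=s$. The leaf $\{\phi_j=s\}$ meets the graph of $v$ at the point with $t=\tau(s)$, where $\tau=T(s,v(\tau))$. Therefore
$$m(s)=\int_0^{v(\tau(s))}|T_s(s,y)|\,dy,\qquad \tau'=\frac{T_s}{1-v'(\tau)T_y},\qquad \dot m(s)=|T_s(s,0)|\,v(T(s,0)).$$
This gives smoothness and continuity. By induction, for $k\ge2$,
$$m^{(k)}=\frac{|T_s|\,(\tau')^k}{1-v'(\tau)T_y}\,v^{(k)}(\tau)+\cdots. \tag{5}$$
Each omitted term is a smooth function of $(s,v(\tau),v'(\tau))$ times a product of factors $v^{(i)}(\tau)$, where $2\le i\le k-1$ and $\sum(i-1)\le k-1$. Each vanishes when $v=0$.

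For $k\ge4$, the factor $v^{(k-1)}$ occurs at most once in a term. All lower derivatives are bounded pointwise by $c_k\|v\|_{H^{k-1}}$. Under the hypothesis of (b) we have $|T_s|\le1/3$, and hence $1/c\le|\tau'|\le1/2$. Part (b) follows by changing variables in the $L^2$ norms.

For (a), the derivatives of $m$ up to order $k-1$ are smooth functions of $s$ and of the values $v^{(i)}(\tau)$, $i\le k-1$. Replacing these functions by their linear parts costs $O(\|v\|_{H^k}^2)$. Next replace $\tau$ by $T(\cdot,0)$. By the fundamental theorem of calculus, this costs at most $c_k\|v^{(i+1)}\|_{L^2}\|v\|_\infty$ in $L^2$ for each $i$. What remains are the derivatives of $\dot m$. The bound for $R$ follows from (3). □

## 4. The identifiability problem for the topology

By Lemmas 1 and 4, it is enough to find a system of pushes whose sum $u$ satisfies $R(w/n+u)=0$.

### 4.1. An approximate solution

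**Proposition 2.** *Let $k\ge4$ and $\eta,r_0>0$. After deforming the pair by a diffeomorphism supported in $U$ and commuting with $G$, one can find $\epsilon<r_0$ such that $C=D$ outside $B(0,\epsilon)$, and a system of pushes with cells in $B(0,r_0)\setminus B(0,\epsilon)$ and sum $u$, such that $R(w/n+u)$ is smooth and*
$$|R(w/n+u)|_k\le\eta .$$

*Proof.* Decrease $r_0$ so that (3) holds in $B(0,r_0)$. Merge terms having the same leaves. We may then assume that different $\phi_j$ have different leaves. The merged operators $A_j$ still map $H^k$ continuously into $H^{k+1/2}$ for every $k$.

For each $j$, choose a point other than the origin on the leaf of $\phi_j$ through the origin, at which all the other families are transversal to it. Around this point take a box $W_j\subset B(0,r_0)$ with $t=\phi_j$ and $\partial_y\phi_l\ne0$ for $l\ne j$. The condition $\partial_t\phi_l\neq0$ is obtained by a shear $y\mapsto y-\lambda t$. Choosing the points at different distances from the origin, we make the boxes and their rotated copies disjoint. These boxes are fixed before $\epsilon$.

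*Step 1: shrinking the difference.* By a radial diffeomorphism, make $C=D$ outside a compact subset of the interior of $B(0,\epsilon)$. Write $w=\psi1_C-\psi1_D$, where $\psi$ is a smooth cutoff supported in this ball and equal to one near $\operatorname{supp}w$. By the last assertion of Proposition 1, we can arrange that the boundary curves in $\operatorname{supp}\psi$ avoid the origin. As $G$ acts freely elsewhere, a small generic deformation commuting with $G$ makes all their tangencies with the leaves non-degenerate.

Each marginal $\phi_{j*}(w/n)$ is now a smooth function plus finitely many terms
$$\alpha(t)\,\big(\pm(t-t_*)\big)_+^{1/2},\qquad\alpha\in C_c^\infty . \tag{6}$$
Indeed, near a non-degenerate tangency, the weighted length of the piece of leaf cut off by the curve is a smooth odd function of $(\pm(t-t_*))^{1/2}$.

*Step 2: cancelling the singularities.* Consider one term (6). On the leaf $\{\phi_j=t_*\}$ choose a point with $\epsilon<\|x\|<2\epsilon$ at which the other families are transversal. Take coordinates with $t=\phi_j$ and area element $dt\,dy$, in which this point is $(t_*,0)$. Let $\psi_0$ be an even cutoff supported in $[-1,1]$ and equal to one near zero. Consider the curves
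$$s\mapsto(t_*\pm s^2,\ \lambda s),\qquad s\mapsto\Big(t_*\pm s^2,\ \lambda s-\tfrac12s\,\alpha(t_*\pm s^2)\,\psi_0(s/\delta)\Big).$$
For $\lambda$ large, independently of $\delta\le1$, both second components have derivative at least one. So both curves are graphs over $y$, and they agree for $|s|\ge\delta$. For small $\delta$, they define a push in an arbitrarily small cell, in which they are transversal to the other families.

The $\phi_j$-marginal of this push is the change in width of the parabolic region. Near $t_*$ it is exactly the negative of (6), and elsewhere it is smooth. The other marginals of the push are smooth.

Do this for every singular term, using small cells at different distances from the origin. Let $u_1$ be the sum of $w/n$ and these pushes. Then $|u_1|\le1$ and $\operatorname{supp}u_1\subset B(0,2\epsilon)$. All the marginals $m_j=\phi_{j*}u_1$ are smooth. They are supported within $2\epsilon$ of $\phi_j(0)$, and
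$$\|m_j\|_\infty=O(\epsilon),\qquad \|m_j\|_{L^1}=O(\epsilon^2).$$

*Step 3: a correction in shades of grey.* In $W_j$ put $q_j(t,y)=-m_j(t)\,\omega_j(y)$, where $\omega_j$ is a fixed bump function of integral one. Then $\phi_{j*}q_j=-m_j$. For $l\ne j$ we have $\partial_y\phi_l\ne0$, so the map $m_j\mapsto\phi_{l*}q_j$ has a smooth kernel, independent of $\epsilon$. Hence
$$R\Big(u_1+\sum_jq_j\Big)=\sum_j\sum_{l\ne j}A_l(\phi_{l*}q_j)+R_0\Big(u_1+\sum_jq_j\Big)$$
has norm $O(\epsilon^2)$ in $|\cdot|_k$. Fix $\epsilon$ so small that this norm is below $\eta/2$, that $\|q_j\|_\infty<1/3$, and that $B(0,2\epsilon)$ misses the boxes $W_j$.

*Step 4: replacing grey by stripes.* For a large integer $\nu$, push along each line $y=i/\nu$ of $W_j$ by the function $q_j(\cdot,i/\nu)/\nu$. These pushes fit in disjoint cells. The images under $R$ of their linearizations form a Riemann sum, which converges to $Rq_j$ in $|\cdot|_k$. By Lemma 5(a), each of the $O(\nu)$ pushes contributes a nonlinear error $O(\nu^{-2})$. For large $\nu$, these pushes and those of Step 2 have the required properties. □

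### 4.2. The exact solution

**Proposition 3.** *There are $k\ge5$ and $\eta,r_0>0$ with the following property. Let $u_0$ be a bounded function supported in $B(0,r_0)$ such that $Ru_0$ is smooth and $|Ru_0|_k\le\eta$. Then there is a system of pushes, with cells disjoint from $B(0,r_0)$, whose sum $u$ satisfies $R(u_0+u)=0$.*

A push acts on all the terms of (3) at once. We shall push along curves that are nearly tangent to the leaves of one term. The other marginals then oscillate more slowly, so their high derivatives are comparatively small.

*Proof. Step 1: choice of the boxes.* Near each point $x_r$ of Lemma 3, take coordinates with $t=\phi_1$ and area element $dt\,dy$. By transversality, $\partial_y\phi_j\ne0$ for $j\ne1$. After a shear we also have $|\partial_t\phi_j|\ge3$ for $j\ne1$. Take the chart so small that it misses its rotated copies and Lemma 3(c) holds in it. We also require that its $t$-range contain $a$ only if $r=a$, and $b$ only if $r=b$.

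Finitely many compact subintervals of these ranges cover $[a,b]$. Treat the corresponding charts in turn, selecting horizontal segments in each. A segment selected earlier, or a rotated copy of one, is transversal to the leaves of all terms at its points. It therefore meets each leaf $\{t=r\}$ of the current chart in a discrete set. So this leaf is crossed by a short horizontal segment that misses all earlier segments and their copies. Finitely many such segments, taken at different heights, cover the subinterval.

Thicken the segments and translate $y$. We obtain boxes $Z_i=J_i\times[-h,h]$, pairwise disjoint together with their rotated copies, such that the interiors of the $J_i$ cover $[a,b]$.

*Step 2: inverting the main terms.* Let $X$ be the space of smooth functions on $\mathbb R$ supported in $[a,b]$. Write $A^i,\beta^i,\sigma^i$ for the data of the term $j=1$ in $Z_i$. Choose $\theta_i,\psi_i\in C_c^\infty(\operatorname{int}J_i)$ with $\sum\theta_i=1$ on $[a,b]$ and $\psi_i=1$ near $\operatorname{supp}\theta_i$. Abel's inversion formula suggests the definition
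$$S_iz(t)=\psi_i(t)\,\frac{\sigma^i}{\pi}\,\frac d{dt}\int\big(\sigma^i(t-r)\big)_+^{-1/2}\,\frac{\theta_i(r)z(r)}{\beta^i(r,r)}\,dr .$$
The operator $S_i$ has order $1/2$, and $A^iS_i-\theta_i$ has order $-1$.

Moreover, $S_iX\subset X$. This is clear when $J_i\subset(a,b)$. If $a\in J_i$, then $\sigma^i=+1$ and $S_i$ does not extend supports to the left. If $b\in J_i$, then $\sigma^i=-1$ and it does not extend them to the right.

For $z\in X$ with $|z|_2$ small, push by $S_iz$ along the middle line of $Z_i$, and put
$$\mathcal N(z)=\sum_iRu_{S_iz},\qquad \mathcal Lz=\sum_iR\ell_{S_iz}.$$
Both belong to $X$, by (4) and Lemmas 3(c) and 5. Commuting derivatives through the operators gives
$$|A_jm|_k\le c\|m^{(k)}\|_{L^2}+c_k\|m\|_{H^{k-1}},\qquad \|(S_iz)^{(k)}\|_{L^2}\le c|z|_k+c_k|z|_{k-1}.$$
The $\phi_1$-marginal of $u_v$ is exactly $v$, and Lemma 5(b) applies to all the other marginals. So, for every $k\ge4$,
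$$|\mathcal N(z)-z|_k\le c\,2^{-k}|z|_k+P_k(|z|_{k-1})\,|z|_{k-1}. \tag{7}$$
The same bound holds for $\mathcal L$, with $P_k$ constant. By Lemma 5(a), for small $|z|_k$,
$$|\mathcal N(z)-\mathcal Lz|_{k-1}\le c_k|z|_k^2. \tag{8}$$
Fix $k\ge5$ so that $c\,2^{-k}\le1/20$ in (7). Let $H$ be the completion of $X$ in $|\cdot|_k$.

*Step 3: the attainable errors.* We introduce a family of *auxiliary arcs*. It contains the segments $J_i\times\{y\}$ with $0<|y|<h$. It also contains a sequence of middle lines of boxes in $V$, lying outside the $Z_i$ and their rotated copies. Choose this sequence inductively, using a countable base, so that its arcs and their rotated copies are pairwise disjoint, and so that all auxiliary arcs together with their copies are dense in $V$.

Let $\mathcal Y\subset H$ be the closed span of the functions $R\ell_v$, where $v$ is smooth and compactly supported in the part of an open auxiliary arc lying in $V$. We claim:

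$(*)$ *If $u$ has compact support in $V$ and $Ru$ is smooth, then $Ru\in\mathcal Y$.*

Let $f$ be a continuous functional on $H$ that vanishes on $\mathcal Y$, and extend it to a distribution on $\mathbb R$. In $Z_i$, fix a bump function $\omega$ of integral one supported in $(0,h)$. Integrating over the horizontal auxiliary arcs gives
$$\langle f,R(v(t)\omega(y))\rangle=0\quad\text{for all }v\in C_c^\infty(\operatorname{int}J_i\cap(a,b)).$$
As in Step 3 of Proposition 2, $R(v\omega)$ equals $A^iv$ plus an operator with smooth kernel applied to $v$. Hence $(A^i)^*f$ is smooth on this interval, and by ellipticity so is $f$. Thus $f$ is smooth on $(a,b)$.

By (4), the function $f^*(x)=\langle R\delta_x,f\rangle$ is then well defined on $V$. It is continuous and $G$-invariant. It vanishes on the auxiliary arcs, and so on all of $V$. Therefore $\langle f,Ru\rangle=\int f^*\,du=0$. The Hahn–Banach theorem gives $(*)$.

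Each $S_iz$ is a $C^\infty$ limit of functions supported in $(a,b)$. So $(*)$ and Lemma 5 show that $\mathcal N(z)$ and $\mathcal Lz$ belong to $\mathcal Y$.

*Step 4: a fixed point.* By (7), for small $z$ we have $|\mathcal N(z)-\mathcal Lz|_k\le\frac1{10}(|z|_k+\Lambda|z|_{k-1})$ with some constant $\Lambda$. Give $H$ the equivalent Hilbert norm defined by $\|z\|_*^2=|z|_k^2+\Lambda^2|z|_{k-1}^2$. Using also (8), we obtain
$$\|\mathcal N(z)-\mathcal Lz\|_*\le\tfrac16\|z\|_*\quad\text{for small }\|z\|_* . \tag{9}$$

The linear form of (7), at levels $k$ and $k-1$, gives
$$\|z-\mathcal Lz\|_*\le\tfrac1{20}\|z\|_*+c_k|z|_{k-1}.$$
By Rellich's theorem, the last term is at most $\|z\|_*/20$ on a closed subspace of $\mathcal Y$ of finite codimension. So $I-\mathcal L:\mathcal Y\to\mathcal Y$ is within $1/10$ of an operator of finite rank. By the definition of $\mathcal Y$, there are then finitely many bounded functionals $\lambda_l$ on $\mathcal Y$, and smooth functions $v_l$ on auxiliary arcs, such that
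$$\Big\|z-\mathcal Lz-\sum_l\lambda_l(z)R\ell_{v_l}\Big\|_*\le\tfrac16\|z\|_*,\qquad z\in\mathcal Y. \tag{10}$$

Surround the auxiliary arcs that occur here, and the middle lines of the $Z_i$, by thin cells that are pairwise disjoint together with their rotated copies. Choose $r_0$ so that $B(0,r_0)$ lies in $V$ and misses these cells. On each of these auxiliary arcs, push by the sum of the functions $\lambda_l(z)v_l$ belonging to it. Let $\mathcal M(z)$ be the image under $R$ of the sum of these pushes. Then $\mathcal M(z)\in X\cap\mathcal Y$. By Lemma 5(a), it differs from the sum in (10) by $O(\|z\|_*^2)$, because the pushes range over a finite-dimensional space of smooth functions.

Put $e=Ru_0$, which lies in $X\cap\mathcal Y$ by $(*)$, and define
$$\Phi(z)=z-\mathcal N(z)-\mathcal M(z)-e .$$
By (9) and (10), there is $\eta_1>0$ such that, for $z\in X\cap\mathcal Y$ with $\|z\|_*\le2\eta_1$, all the pushes fit in their cells and
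$$\|\Phi(z)\|_*\le\tfrac12\|z\|_*+\|e\|_* .$$
Choose $\eta$ so that $|e|_k\le\eta$ implies $\|e\|_*\le\eta_1$. For the same $z$ and every $p>k$, estimate (7) gives
$$|\Phi(z)|_p\le\tfrac1{20}|z|_p+P_p(|z|_{p-1})\,|z|_{p-1}+c_p+|e|_p .$$
We can therefore choose $M_{k+1},M_{k+2},\dots$ successively so that $\Phi$ maps the set
$$\{z\in X\cap\mathcal Y:\ \|z\|_*\le2\eta_1,\ |z|_p\le M_p\text{ for all }p>k\}$$
into itself. This set is non-empty, convex and compact in the $C^\infty$ topology, and $\Phi$ is continuous on it. The Schauder–Tychonoff theorem gives a fixed point $z$. It satisfies $e+\mathcal N(z)+\mathcal M(z)=0$, which is the required identity. □

*Proof of Theorem 1.* Take the pair given by Proposition 1 and put it in standard position. This fixes $R$. Let $k,\eta,r_0$ be given by Proposition 3. Apply Proposition 2 with these values, and then apply Proposition 3 to the resulting function $u_0=w/n+u$.

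The two systems of pushes lie inside and outside $B(0,r_0)$ respectively, so together they form one system. Its sum $\tilde u$ satisfies $R(w/n+\tilde u)=0$. Lemma 4 gives a complementary pair of the required isotopy types whose difference of indicators is $\tilde w=w+\sum_g g\tilde u$. Then $R\tilde w=Rw+nR\tilde u=0$, and Lemma 1 completes the proof. □

## 5. An application to holes and polynomial area

**Corollary 1.** *(a) For all integers $h,h'\ge0$, there are connected smooth sets with $h$ and $h'$ holes that have the same interpoint distance distribution.*

*(b) For all integers $p,q$, there are smooth sets $C,D$ with the same interpoint distance distribution, the same area $\mu_0$ and the same perimeter $L$, such that for small $r$*
$$\mu(I_r(C))=\mu_0-Lr+\pi p\,r^2,\qquad \mu(I_r(D))=\mu_0-Lr+\pi q\,r^2 .$$

*Proof.* Apply Theorem 1 to sets with the required numbers of holes or Euler characteristics. The distribution determines the area and perimeter of a smooth set (O'Hara, 2019, formulas for the first two residues of the Riesz energy). So (b) follows from (1). □

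The case $h=2$, $h'=1$ gives a "B" and a "D", in the topological sense, that no rule based on the laws of $Y_C$ and $Y_D$ can separate. Taking $p=1\ne q$ shows that the inner polynomial area condition of Berrendero et al. (2016), which prescribes the last term $\pi r^2$, cannot itself be decided from the distribution.

**Remark 1.** In general both sets must be deformed in Theorem 1. For a smooth set, the distribution determines $L$ and also $\int_{\partial C}\kappa^2$, where $\kappa$ is the curvature (O'Hara and Solanes, 2018). Each boundary curve has total absolute curvature at least $2\pi$. By the Cauchy–Schwarz inequality, the number of boundary curves is at most
$$\frac1{2\pi}\Big(L\int_{\partial C}\kappa^2\Big)^{1/2}.$$
So each distribution is compatible with only finitely many isotopy types of smooth sets, although every two types share some distribution.

## 6. Discussion. Connections with heat content

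The two sets of Theorem 1 give the same value to every integral $\iint f(\|x-\xi\|)\,dx\,d\xi$ over pairs of their points. They therefore have the same Riesz energies, the same direction-averaged covariogram and the same orientation-averaged scattering intensity. They also have, at all times, the same open heat content, whose inverse problem is studied for polygons by Endo, Gittins and Walker (2026). The Dirichlet heat content behaves differently: for a smooth planar domain its small-time expansion contains the term $\pi\chi t$ (van den Berg and Le Gall, 1994).

Our construction gives no useful bound on perimeter or curvature, and its output is unlikely to resemble handwriting. It does not conflict with the good performance of interpoint distances on real data, or with identifiability results for generic shapes. It shows that smoothness alone cannot support a guarantee of topological identifiability.

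The proof treats two sets at a time, works in the plane, and relies on cutoff functions. We do not know whether any three isotopy types share a distribution, or whether the boundaries in Theorem 1 can be taken real-analytic.
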